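# Short proofs of a boundary formula for subdifferentials and a calmness bound in linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Cánovas, Hantoute, Parra and Toledo proved that the boundary of the subdifferential of a finite convex function on $\mathbb{R}^n$ is the upper limit of the subdifferentials at nearby distinct points. They used this formula to bound the calmness modulus of the argmin mapping of a fully perturbed linear semi-infinite program with a unique nominal solution. This note gives short, self-contained proofs of both theorems. The boundary formula follows from the continuity of the proximal mapping by one change of variables. The calmness bound, for continuous data on a compact Hausdorff index set, follows from a separation argument that involves no subdifferentials. The same argument gives a slightly sharper estimate.

**Keywords** Subdifferential · Proximal mapping · Calmness · Linear semi-infinite programming

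## 1 Introduction

Let $n\ge1$, let $T$ be a compact Hausdorff space, and consider the problems

$$
P(c,a,b):\quad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\ \ t\in T, \tag{1}
$$

where $c\in\mathbb{R}^n$, $(a,b)\in C(T,\mathbb{R}^{n+1})$, and the prime denotes transposition. Fix any norm $\|\cdot\|$ on the space of variables, and let $\|\cdot\|_*$ be its dual. All coefficients may vary, and perturbations are measured by

$$
\|(a,b)\|_\infty:=\max_{t\in T}\max\{\|a_t\|_*,|b_t|\},\qquad 
\|(c,a,b)\|:=\max\{\|c\|_*,\|(a,b)\|_\infty\}.
$$

We write $\mathcal F(a,b)$, $\vartheta(c,a,b)$ and $\mathcal S(c,a,b)$ for the feasible set, the optimal value and the optimal set of (1). Nominal data carry a bar.

The main result of Cánovas, Hantoute, Parra and Toledo [1, Theorem 4.1] is an upper bound on the calmness modulus of $\mathcal S$, assuming a unique nominal solution and the Slater condition. Their key tool, [1, Theorem 3.1], is the formula

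$$
\operatorname{bd}\partial f(\bar x)=\limsup_{x\to\bar x,\ x\ne\bar x}\partial f(x) \tag{2}
$$

for convex $f:\mathbb{R}^n\to\mathbb{R}$. We prove both results at full strength, as Theorems 4.1 and 3.1 below. The two proofs are independent of each other and use only the textbook facts listed in Sect. 2.

Recall that a mapping $\mathcal M:Y\rightrightarrows X$ between metric spaces is *calm* at a point $(\bar y,\bar x)$ of its graph if, for some $\kappa\ge0$,

$$
d(x,\mathcal M(\bar y))\le\kappa\, d(y,\bar y)\quad\text{for all }(y,x)\text{ near }(\bar y,\bar x)\text{ with }x\in\mathcal M(y). \tag{3}
$$

The *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$ is the infimum of such $\kappa$, and is $+\infty$ if there is none. Applying this definition to the finite values of $\vartheta$, at the nominal parameter and its optimal value, gives $\operatorname{clm}\vartheta(\bar c,\bar a,\bar b)$.

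The proof of (2) in [1] uses the conjugate $f^*$, the nonemptiness and semicontinuity of $\partial f^*$, a case distinction, and a separate argument for the reverse inclusion. Hantoute and Nguyen [6] extended (2) to maximal monotone operators on Hilbert spaces. According to the account in [10], on which we rely, they also described the faces of the values by means of differential inclusions. The simplest subsequent treatment known to us is that of Nguyen and Khanh [10, Theorem 3.1 and Corollary 3.1], in uniformly convex spaces with uniformly convex duals. They represent each face as a directional upper limit, using the convergence of Yosida approximations to the minimal-norm selection. They then recover the boundary from the faces and prove the reverse inclusion by contradiction. A related construction of nearby subgradients, by quadratic penalization, appears in [5, Lemma 1].

The proof given here shares the use of resolvents with [10], but it needs only one resolvent, and only its continuity. Faces, supporting hyperplanes and the Yosida limit do not appear, and both inclusions come from the substitution $z=x+u$. That substitution is Minty's parametrization [8], and the proximal mapping is due to Moreau [9]. Our contribution is to observe that they give (2) directly. We do not recover the results of [10] on faces or in Banach spaces.

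The calmness bound is obtained in [1] by combining (2) with the subdifferential formula for a supremum, a calmness formula from [4], an error bound theorem from [7], and the continuity of $\vartheta$. We replace this chain by one elementary lemma and a direct estimate. The use of level sets comes from [1, 3]. Other estimates, for finitely constrained programs, can be found in [2].

Section 2 fixes the notation. Section 3 proves (2), and Sect. 4 treats the calmness moduli.

## 2 Preliminaries

We write $\operatorname{conv}$ and $\operatorname{bd}$ for convex hull and boundary, $\|\cdot\|_2$ for the Euclidean norm, and $B_*$ and $d_*$ for the closed unit ball and the distance associated with $\|\cdot\|_*$. A positive number divided by $0$ is $+\infty$.

The subdifferential of a convex function $f$ is

$$
\partial f(x):=\{u\mid f(y)\ge f(x)+u'(y-x)\text{ for all }y\}.
$$

The right-hand side of (2) consists of the limits of sequences $u^r\in\partial f(x^r)$ with $x^r\to\bar x$ and $x^r\ne\bar x$.

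The set of active indices at $\bar x\in\mathcal F(\bar a,\bar b)$ and the supremum function of the nominal system are

$$
T_{\bar a,\bar b}(\bar x):=\{t\in T\mid \bar a_t'\bar x=\bar b_t\},\qquad 
\bar s(x):=\max_{t\in T}\,(\bar a_t'x-\bar b_t).
$$

The following standard facts in $\mathbb{R}^n$ are used without further comment (see, e.g., [11]).

- A finite convex function is continuous and has an affine minorant.
- The convex hull of a compact set is compact, and any point outside it can be strictly separated from it.
- For every $y$ there is $w$ with $\|w\|_*=1$ and $w'y=\|y\|$.

## 3 The boundary of a convex subdifferential

The next proposition is classical [8, 9]. Its proof is included to keep the argument complete.

**Proposition 3.1** *For every convex function $f:\mathbb{R}^n\to\mathbb{R}$ there is a continuous mapping $p:\mathbb{R}^n\to\mathbb{R}^n$ such that*

$$
u\in\partial f(x)\iff p(x+u)=x. \tag{4}
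$$

*Proof* Given $z$, the function $f+\frac12\|\cdot-z\|_2^2$ is continuous and coercive. Let $p(z)$ be a minimizer, and write $x=p(z)$. Comparing the values at $x$ and at $x+\tau(y-x)$, for $0<\tau<1$, and using convexity, we get

$$
0\le f(y)-f(x)+(x-z)'(y-x)+\tfrac{\tau}{2}\|y-x\|_2^2 .
$$

Letting $\tau\downarrow0$ gives $z-p(z)\in\partial f(p(z))$, which is the implication "$\Leftarrow$" in (4).

If $u\in\partial f(x)$ and $v\in\partial f(y)$, adding the two subgradient inequalities gives $(u-v)'(x-y)\ge0$. Hence

$$
\|x-y\|_2\le\|(x+u)-(y+v)\|_2 .
$$

Applied to two pairs of the form $(p(z),z-p(z))$, this inequality shows that $p$ is nonexpansive. Applied to $(x,u)$ and $(p(z),z-p(z))$ with $z=x+u$, it gives "$\Rightarrow$". □

**Theorem 3.1** *For every convex function $f:\mathbb{R}^n\to\mathbb{R}$ and every $\bar x\in\mathbb{R}^n$,*

$$
\operatorname{bd}\partial f(\bar x)=\limsup_{x\to\bar x,\ x\ne\bar x}\partial f(x).
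$$

*Proof* By (4), $\bar x+\partial f(\bar x)$ is the closed set $p^{-1}(\bar x)$. So $\bar u\in\operatorname{bd}\partial f(\bar x)$ if and only if

$$
p(\bar x+\bar u)=\bar x\quad\text{and there are }z^r\to\bar x+\bar u\text{ with }p(z^r)\ne\bar x. \tag{5}
$$

Given (5), put $x^r:=p(z^r)$ and $u^r:=z^r-x^r$. Then $\bar x\ne x^r\to\bar x$, $u^r\in\partial f(x^r)$ and $u^r\to\bar u$.

Conversely, given such $x^r$ and $u^r$, put $z^r:=x^r+u^r$. Then $z^r\to\bar x+\bar u$ and $p(z^r)=x^r\ne\bar x$. By continuity $p(\bar x+\bar u)=\bar x$, so (5) holds. □

*Remark 3.1* In geometric terms, $(x,u)\mapsto x+u$ is a homeomorphism from the graph of $\partial f$ onto $\mathbb{R}^n$. It carries the fiber $\{\bar x\}\times\partial f(\bar x)$ onto $\bar x+\partial f(\bar x)$. The boundary of that fiber within the graph is $\{\bar x\}$ times the right-hand side of (2). Thus (2) says that this homeomorphism preserves boundaries.

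*Remark 3.2* The proof of Theorem 3.1 uses only (4) and the continuity of $p$. If $A$ is a maximal monotone operator on a real Hilbert space, Minty's theorem [8] states that $p:=(I+A)^{-1}$ is everywhere defined, single-valued and nonexpansive. The same proof therefore gives (2) with $A$ in place of $\partial f$, in the norm topology. This is the extension due to Hantoute and Nguyen [6].

## 4 Calmness of level sets and of the argmin mapping

We begin with a system that has exactly one solution. The following lemma is known in substance from the theory of error bounds (compare [7]), and its compactness step is the usual one for differentiating a maximum function. We prove it directly.

**Lemma 4.1** *Assume $\mathcal F(\bar a,\bar b)=\{\bar x\}$, and set*

$$
C:=\operatorname{conv}\{\bar a_t\mid t\in T_{\bar a,\bar b}(\bar x)\},\qquad \rho:=d_*(0_n,\operatorname{bd}C).
$$

*Then $\rho$ is finite and the following hold.*

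(i) *$\rho\|x-\bar x\|\le\bar s(x)$ for all $x\in\mathbb{R}^n$.*

(ii) *If $r>\rho$, there are points $x\ne\bar x$ arbitrarily close to $\bar x$ with $\bar s(x)<r\|x-\bar x\|$.*

*Proof* We first show that the conclusion of (ii) holds for every $r\ge0$ with $rB_*\not\subset C$. Separating a point of $rB_*$ from the compact convex set $C$ gives $h$ with $\|h\|=1$ and $\bar a_t'h<r$ for all active $t$. (If no index is active, any unit vector will do.) The compact set $K:=\{t\in T\mid \bar a_t'h\ge r\}$ then contains no active index, so $\bar a_t'\bar x-\bar b_t$ is bounded above on $K$ by a negative constant. For all small $\tau>0$, the quantity

$$
(\bar a_t'\bar x-\bar b_t)+\tau\,\bar a_t'h
$$

is therefore negative for every $t\in K$. For $t\notin K$ it is less than $\tau r$, because $\bar x$ is feasible. Hence $\bar s(\bar x+\tau h)<\tau r$, as claimed.

Since $\bar s(x)>0$ for $x\ne\bar x$, the case $r=0$ forces $0_n\in C$. Consequently $\rho$ is the largest $r\ge0$ with $rB_*\subset C$, and (ii) follows.

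For (i), choose $w\in B_*$ with $w'(x-\bar x)=\|x-\bar x\|$. The vector $\rho w$ is a convex combination of vectors $\bar a_t$ with $t$ active, and each of these satisfies $\bar a_t'(x-\bar x)=\bar a_t'x-\bar b_t\le\bar s(x)$. Hence $\rho\|x-\bar x\|\le\bar s(x)$. □

The next result is [1, Proposition 4.1]. The factor $\|\bar x\|+1$ goes back to [4], and the perturbation in the proof is the standard one that accounts for it.

**Proposition 4.1** *Under the assumption of Lemma 4.1,*

$$
\operatorname{clm}\mathcal F((\bar a,\bar b),\bar x)=\frac{\|\bar x\|+1}{\rho}.
$$

*Proof* If $x\in\mathcal F(a,b)$ and $\|(a,b)-(\bar a,\bar b)\|_\infty\le\delta$, then

$$
\bar a_t'x-\bar b_t\le(\bar a_t-a_t)'x+(b_t-\bar b_t)\le(\|x\|+1)\delta,\qquad t\in T. \tag{6}
$$

Lemma 4.1(i) gives $\rho\|x-\bar x\|\le(\|x\|+1)\delta$, which proves "$\le$".

For "$\ge$", fix $r>\rho$ and take $x$ as in Lemma 4.1(ii). Choose $w$ with $\|w\|_*=1$ and $w'x=\|x\|$, and put

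$$
\delta:=\frac{\bar s(x)}{\|x\|+1}>0,\qquad a_t:=\bar a_t-\delta w,\qquad b_t:=\bar b_t+\delta .
$$

Then $x\in\mathcal F(a,b)$ and

$$
\|(a,b)-(\bar a,\bar b)\|_\infty=\delta<\frac{r\|x-\bar x\|}{\|x\|+1}.
$$

Letting $x\to\bar x$ shows that the modulus is at least $(\|\bar x\|+1)/r$. Now let $r\downarrow\rho$. □

As in [1], define the level set mapping

$$
\mathcal L(c,\alpha,a,b):=\{x\in\mathcal F(a,b)\mid c'x\le\alpha\},
$$

with parameter norm $\max\{\|(c,a,b)\|,|\alpha|\}$.

**Theorem 4.1** *Assume $\mathcal S(\bar c,\bar a,\bar b)=\{\bar x\}$, and set*

$$
\bar\rho:=d_*\big(0_n,\operatorname{bd}\operatorname{conv}\{\bar c;\ \bar a_t,\ t\in T_{\bar a,\bar b}(\bar x)\}\big),\qquad
\gamma:=\max\{1,\operatorname{clm}\vartheta(\bar c,\bar a,\bar b)\}\in[1,+\infty].
$$

*Then*

$$
\operatorname{clm}\mathcal S((\bar c,\bar a,\bar b),\bar x)\ \le\ \frac{\|\bar x\|+\gamma}{\bar\rho}\ \le\ \frac{\gamma\,(\|\bar x\|+1)}{\bar\rho}\ =\ \gamma\,\operatorname{clm}\mathcal L((\bar c,\bar c'\bar x,\bar a,\bar b),\bar x). \tag{7}
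$$

*Proof* Adjoin to $T$ an isolated index carrying the constraint $c'x\le\alpha$. Then $\mathcal L$ is the feasible set mapping of the enlarged system, with the same parameter norm. At $(\bar c,\bar c'\bar x,\bar a,\bar b)$ this system has the single solution $\bar x$, and the new index is active there. Proposition 4.1 gives the equality in (7). The second inequality holds because $\gamma\ge1$.

For the first inequality we may assume $\bar\rho>0$ and $\gamma<+\infty$. Fix $\beta>\gamma$. Let $x\in\mathcal S(c,a,b)$, with $x$ near $\bar x$ and $\delta:=\|(c,a,b)-(\bar c,\bar a,\bar b)\|$ small. Then $\vartheta(c,a,b)=c'x$ is near $\bar c'\bar x$, so (3) applied to $\vartheta$ gives $|c'x-\bar c'\bar x|\le\beta\delta$. Thus

$$
\bar c'x-\bar c'\bar x=(\bar c-c)'x+(c'x-\bar c'\bar x)\le(\|x\|+\beta)\delta .
$$

By (6) and $\beta>1$, the same bound holds for every $\bar a_t'x-\bar b_t$. Lemma 4.1(i), applied to the enlarged system, yields

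$$
\bar\rho\,\|x-\bar x\|\le(\|x\|+\beta)\delta .
$$

Hence the calmness modulus of $\mathcal S$ is at most $(\|\bar x\|+\beta)/\bar\rho$. Let $\beta\downarrow\gamma$. □

*Remark 4.1* Omitting the term $(\|\bar x\|+\gamma)/\bar\rho$ from (7) gives exactly the conclusion of [1, Theorem 4.1]. The Slater condition assumed there is not needed for (7). Together with uniqueness, it guarantees that $\gamma$ is finite (see [1, Remark 4.1]).

*Remark 4.2* The first bound in (7) is strictly smaller than the second whenever $\bar x\ne0_n$, $\bar\rho>0$ and $1<\gamma<+\infty$. For example, minimize $x\in\mathbb{R}$ subject to $-x\le-1$. For nearby data, $\mathcal S(c,a,b)=\{b/a\}$ and $\vartheta(c,a,b)=cb/a$. Here $\bar x=\bar\rho=1$ and $\gamma=3$. The two bounds are $4$ and $6$, while the exact modulus is $2$.
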